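# THE POSSIBLE LIMIT LAWS OF SUPEREFFICIENT NONPARAMETRIC ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Brown, Low and Zhao showed that the limiting risk of the optimally tuned kernel estimator of a density at a point can be reduced by an arbitrarily large factor at every fixed density. We ask what, if anything, then restricts the limit *law* of an estimator. For densities with $r$ continuous derivatives, a law $L$ is the limit of $n^{r/(2r+1)}(\delta_n-f(0))$ at every $f$, for some estimators $\delta_n$, if and only if $-\ln L((t-\eta,t+\eta))/(1+|t|)^{2+1/r}$ is bounded in $t$ for each $\eta>0$. Thus the limit may be discrete, and may put mass $0.99$ at zero, but it cannot have bounded support.

We obtain a corresponding classification for every continuous linear functional on a separable Banach parameter space in the Gaussian sequence model. Over a hyperrectangle, by contrast, no limit law need be possible. Nearly all of the positive result holds in an arbitrary i.i.d. model, once some estimator has limit laws at a polynomial rate slower than $\sqrt n$.

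*Key words and phrases.* Superefficiency, convolution theorem, fixed parameter asymptotics, Baire category.

**1. Introduction.** A limit theorem for an estimator usually asserts that its normalized error converges in distribution at each fixed parameter. In regular parametric problems it is known which limits can appear. Outside a null set of parameters, the limit must be the convolution of a particular normal law with some other law. [See van der Vaart (1998), Chapter 8.]

Brown, Low and Zhao (1997) showed that nonparametric problems can behave quite differently. For a density at a point they gave, for each $\varepsilon>0$, an estimator whose limiting risk is everywhere less than $\varepsilon$ times that of the optimally tuned kernel estimator. Banerjee, Durot and Sen (2019) found the same effect in general problems with rates slower than $\sqrt n$. If the limit law has mean zero and finite variance, averaging over subsamples makes that variance as small as desired. These results might suggest that a fixed parameter limit law can be anything at all. We show that it cannot, and we determine exactly what it can be.

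The known restrictions involve parameters which move with $n$. Pfanzagl (1999, 2000) gave obstructions to uniform and locally uniform convergence in law at optimal rates slower than $\sqrt n$. The constrained risk inequality of Brown and Low (1996) shows that an estimator which is very good at one parameter is poor along a nearby sequence. [See also Cai and Low (2005) and Duchi and Ruan (2018).] We know of no earlier description of the laws which can occur when no uniformity is required.

Section 2 states the answer for density estimation, and Section 3 formulates the general question. Section 4 proves the necessary condition. Section 5 contains the main construction, which produces an estimator having any prescribed law that satisfies this condition. Section 6 applies it to arbitrary i.i.d. models, with no assumption on the bias or moments of the initial estimator. Section 7 treats the Gaussian sequence model and discusses uniform behavior. Section 8 shows that the separability assumed there cannot be dropped.

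**2. A first example: the value of a density at a point.** Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbf R$, and let $r\ge1$ be an integer. Following Brown, Low and Zhao (1997), write $C^r_+$ for the set of $r$ times continuously differentiable densities such that $f(0)>0$ and $f^{(r)}(0)\ne0$. We use the metric
$$
\int|f-g|+\sum_{k\ge1}2^{-k}\Big(1\wedge\max_{0\le i\le r}\sup_{|x|\le k}|f^{(i)}(x)-g^{(i)}(x)|\Big).
$$
The set of all $C^r$ densities is complete in this metric, and $C^r_+$ is open in it. Hence a set of first category in $C^r_+$ has dense complement.

For $q\ge0$ let $\mathscr L_q$ be the class of probability laws $L$ on $\mathbf R$ such that, for each $\eta>0$, there is a $C(\eta)<\infty$ with
$$
L((t-\eta,t+\eta))\ge\exp\{-C(\eta)(1+|t|)^q\}\qquad\forall\,t\in\mathbf R.\tag{2.1}
$$
These classes increase with $q$, and $\mathscr L_0$ is empty.

THEOREM 2.1. *Let $\gamma=r/(2r+1)$ and $q=1/\gamma=2+1/r$.*

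(i) *For every $L\in\mathscr L_q$ there are estimators $\delta_n$ such that*
$$
n^\gamma(\delta_n-f(0))\Rightarrow L\qquad\forall f\in C^r_+ .
$$

(ii) *For any estimators $\delta_n$, the set of $f\in C^r_+$ at which $n^\gamma(\delta_n-f(0))$ has a limit law outside $\mathscr L_q$ is of first category.*

Part (ii) is proved in Section 4 and part (i) in Section 5. Here are some consequences.

A law which dominates a positive multiple of a member of $\mathscr L_q$ is itself in $\mathscr L_q$. One may therefore take $L=(1-\varepsilon)\Delta_0+\varepsilon N(0,1)$, where $\Delta_y$ is the unit mass at $y$. For each $0<\varepsilon<1$ this gives a single estimator sequence with
$$
\liminf_{n\to\infty}P_f\big(|\delta_n-f(0)|\le\eta n^{-\gamma}\big)\ge1-\varepsilon\qquad\forall\,\eta>0,\ \forall f\in C^r_+.\tag{2.2}
$$
By (ii), (2.2) is impossible for $\varepsilon=0$. In particular, no estimator has normalized risk tending to zero at every $f$. For global loss over a Sobolev space such estimators do exist [Brown, Low and Zhao (1997), Theorem 6.1].

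The limit need have no continuous part. Round a normal variable to a multiple of $2^{-k}$, with $k$ an independent geometric variable. The resulting law is carried by the dyadic rationals and lies in $\mathscr L_2$.

On the other hand, no uniform law is possible, however wide. The law with density proportional to $\exp(-|t|^p)$, $p>0$, is possible exactly when $p\le2+1/r$. So the smoothness of $f$ limits the tails of the error, although it puts no positive lower bound on its variance.

**3. A general formulation.** For each $n$ consider an experiment $\{P_{n,\theta}:\theta\in\Theta\}$, and let $\psi(\theta)$ be a real quantity to be estimated. Fix $0<\gamma<1/2$. The *error* of an estimator $\delta_n$ will always mean $n^\gamma(\delta_n-\psi(\theta))$. Call $L$ *attainable* if the error of some estimator sequence converges in law to $L$ under every $\theta$. Let $\mathscr A$ be the set of attainable laws. Theorem 2.1 gives $\mathscr A=\mathscr L_{1/\gamma}$.

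*Remark concerning parametric models.* For a sample from $N(\theta,1)$, with $\psi(\theta)=\theta$ and normalization $\sqrt n$, the attainable laws are exactly the convolutions $N(0,1)*M$. Necessity is a case of the almost everywhere convolution theorem [van der Vaart (1998), Theorem 8.9]. Sufficiency is trivial, since one can add noise to the sample mean. In Section 2 there is no best estimator to which noise can be added, and sufficiency is the harder half.

*Remark concerning randomization.* Estimators may be randomized. In Section 2 this is only a convenience. Given the order statistics, the conditional law of $\delta_n$ is free of $f$, and the $n!$ orderings of the sample are equally likely. When the $i$th ordering occurs, report the $(i-\frac12)/n!$ quantile of that conditional law. This nonrandomized estimator has distribution function within $1/n!$ of that of $\delta_n$, for every $f$.

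**4. A restriction on the limit law.** The next result combines the usual category argument for uniform boundedness with a two point inequality in the spirit of Brown and Low (1996). The exponent it yields in Section 2 is familiar from minimax large deviations; compare Korostelev (1996). Write KL for Kullback–Leibler divergence.

THEOREM 4.1. *Let $\Theta$ be a metric space, let $\psi$ be continuous, and let $\theta\mapsto P_{n,\theta}$ be continuous in total variation for each $n$. Let $q\ge0$. Suppose that for each $\theta$ and each neighborhood $O$ of $\theta$ there is a $C<\infty$ with the following property. For every $t\in\mathbf R$ there are $\theta_n\in O$, defined for infinitely many $n$, such that*
$$
n^\gamma(\psi(\theta_n)-\psi(\theta))\to t,\qquad \mathrm{KL}(P_{n,\theta_n},P_{n,\theta})\le C(1+|t|)^q.\tag{4.1}
$$
*Then, for any $\{\delta_n\}$, the set of $\theta$ at which the error has a limit law outside $\mathscr L_q$ is of first category.*

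PROOF. Let $\varphi$ range over the symmetric triangular functions of height 1 whose supports have rational endpoints. For positive integers $i,m$ the set
$$
F(\varphi,i,m)=\{\theta: E_\theta\,\varphi(n^\gamma(\delta_n-\psi(\theta)))\ge1/i\ \ \forall\,n\ge m\}
$$
is closed, so its boundary is nowhere dense. Suppose that $\theta$ lies on none of these countably many boundaries and that the error has limit law $L$ at $\theta$. We show that $L\in\mathscr L_q$.

Given $\eta>0$, choose $x$, $i$ and a $\varphi$ vanishing outside $(x-\eta/2,x+\eta/2)$ such that $\int\varphi\,dL>1/i$. Then $\theta$ belongs to some $F(\varphi,i,m)$, and hence to its interior $O$. For any $t$, take $\theta_n\in O$ as in (4.1) with $t-x$ in place of $t$. The event
$$
A_n=\{|n^\gamma(\delta_n-\psi(\theta_n))-x|<\eta/2\}
$$
has probability at least $1/i$ under $\theta_n$ when $n\ge m$. For large $n$ it implies $|n^\gamma(\delta_n-\psi(\theta))-t|\le3\eta/4$.

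Restricting two laws $P',P$ to the partition $\{A,A^c\}$ gives
$$
\mathrm{KL}(P',P)\ge P'(A)\ln(1/P(A))-\ln2.\tag{4.2}
$$
This and the portmanteau theorem yield
$$
L([t-3\eta/4,t+3\eta/4])\ge\exp\{-i[C(1+|t-x|)^q+\ln2]\}.
$$
Since $i$, $C$ and $x$ do not depend on $t$, (2.1) follows. □

PROOF OF THEOREM 2.1(ii). The continuity assumptions are clear. Let $g$ be smooth and supported in $[-1,1]$, with $g(0)=1$ and $\int g=0$. For $t=0$ take $f_n=f$. Otherwise put
$$
f_n(x)=f(x)+tn^{-\gamma}g(x/h),\qquad h=(|t|n^{-\gamma}/\rho)^{1/r}.
$$
For large $n$ this is a density, and its distance from $f$ is at most $\rho\sup|g^{(r)}|+o(1)$. Thus $\rho>0$ can be chosen independently of $t$ so that eventually $f_n\in O$. Also $f\ge f(0)/2$ on $[-h,h]$ for large $n$, and then the divergence in (4.1) is at most
$$
n\int_{-h}^h\frac{(f_n-f)^2}{f}\le\frac{2\int g^2}{f(0)}\,\rho^{-1/r}|t|^{2+1/r}.
$$
Theorem 4.1 applies. □

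**5. An estimator with a prescribed limit law.** We start from a family of estimators whose error bounds become wider, but much more reliable, as the index grows. Throughout, estimators may be defined arbitrarily for small $n$.

Let $q>2$. A *ladder of order $q$* consists of estimators $M_{n,0},\dots,M_{n,l_n}$, with $l_n\to\infty$, and positive statistics $\hat D_n$, having two properties under each $\theta$. First, $\hat D_n$ converges in probability to some $D=D(\theta)\in(0,\infty)$. Second, the errors $\xi_{n,l}$ of the $M_{n,l}$ satisfy
$$
\limsup_{n\to\infty}P_\theta\big(|\xi_{n,l}|>u2^l\text{ for some }l\ge k\big)\le2\sum_{l\ge k}\exp(-Du^22^{ql})\tag{5.1}
$$
for all $k\ge0$ and $0<u\le1$. Here we put $\xi_{n,l}=0$ for $l>l_n$. We regard $\xi_n=(\xi_{n,l})_l$ as an element of $\mathbf R^\infty$ with the product topology.

THEOREM 5.1. *Suppose there is a ladder of order $q>2$ for which one of the following holds.*

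(a) *The observations are i.i.d., and $\xi_n$ converges in law under each $\theta$.*

(b) *$\hat D_n$ is a fixed constant, and every subsequence has a further subsequence along which $\xi_n$ converges to one and the same law under all $\theta$.*

*Then $\mathscr L_q\subset\mathscr A$.*

The proof uses two lemmas. Let $\mathscr Q$ be the set of laws of random sequences $x=(x_1,x_2,\dots)$ such that
$$
P\Big(\sup_j j|x_j|>w\Big)\le\exp(-w^q)\qquad\forall\,w\ge1.\tag{5.2}
$$
It is a separable metric space under weak convergence.

LEMMA 5.1. *Given a ladder of order $q>2$, there are estimators $T_{n,j}$, $j\ge1$, whose errors $e_n=(e_{n,j})_j$ have the following property. If $\xi_n$ converges in law under $\theta$ along a subsequence, then so does $e_n$. Its limit belongs to $\mathscr Q$ and is determined by $D(\theta)$ and the limit law of $\xi_n$.*

The proof is in the Appendix. It is a variant of the method of Lepski (1990), in the confidence interval form used by Goldenshluger and Nemirovski (1997) and by Devroye, Lerasle, Lugosi and Oliveira (2016).

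If $e_n$ had exactly its limit law, then $\lim_jT_{n,j}$ would equal $\psi(\theta)$, and we could add noise with any law. But for a given $n$ only an unknown initial segment of $e_n$ is close to its limit. The rule below therefore aims at a target error while moving by at most $2^{-k}$ at step $k$, whatever the later coordinates may be. When the target is out of reach, it draws a nearby target from $L$. The distortion caused by these redraws is cancelled exactly by the choice of the first target.

LEMMA 5.2. *Let $L\in\mathscr L_q$. There are a randomized real function $s(y,x)$ on $\mathbf R\times\mathbf R^\infty$ and probability laws $\lambda_Q\le\frac43L$, $Q\in\mathscr Q$, with these properties.*

(i) *Adding a constant to every $x_j$ adds the same constant to $s$. Also $|s(y,x)-y-x_{J(y)}|\le2$, where the index $J(y)$ is bounded on bounded sets.*

(ii) *The map $Q\mapsto\lambda_Q$ is continuous in total variation.*

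(iii) *If $x^n\Rightarrow Q\in\mathscr Q$ and $Y\sim\lambda_Q$ is independent of $x^n$, then $s(Y,x^n)\Rightarrow L$. The laws of the $x^n$ need not lie in $\mathscr Q$.*

PROOF. *The rule.* Let $t_j=x_j+U_j/j$, where the $U_j$ are independent and uniform on $(0,1)$. Put $V=1+\sup_jj|x_j|$, so that $|t_j|\le V/j$. By (5.2),
$$
\kappa=\sup_{Q\in\mathscr Q}E_Q\exp(V^q/2)<\infty .
$$
Let $C_k=C(2^{-k})$ be the constants in (2.1). Choose positive integers $N_{-1}\le N_0\le N_1\le\cdots$, tending to infinity, such that
$$
(C_k+k+\ln(8\kappa))\,(2^{k+3}/N_{k-2})^q\le\tfrac12\qquad\forall\,k\ge1.\tag{5.3}
$$
Start with $Y_{-1}=Y_0=y$, and write
$$
J_k=N_k\lceil1+|Y_{k-1}|\rceil,\qquad s_k=t_{J_k}+Y_k,\qquad k\ge0.
$$
For $k\ge1$ define $Y_k$ as follows. Let $c_k=s_{k-1}-t_{J_k}$. If $|c_k-Y_{k-1}|\le2^{-k}$, put $Y_k=Y_{k-1}$. Otherwise say that $F_k$ occurs, and draw $Y_k$ from $L$ conditioned on
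$$
I_k=(c_k-2^{-k},c_k+2^{-k}).
$$
In either case $|s_k-s_{k-1}|=|Y_k-c_k|\le2^{-k}$. Hence $s=\lim s_k$ exists for every input, and
$$
|s-s_k|\le2^{-k}.\tag{5.4}
$$
A common shift of the $x_j$ leaves all $c_k$, $Y_k$ and $J_k$ unchanged. This proves (i), with $J(y)=J_0$.

*The redraws.* Fix $y$, and let $x$ have law $Q\in\mathscr Q$. Note that $c_k-Y_{k-1}=t_{J_{k-1}}-t_{J_k}$. On $F_k$ we therefore have $|t_{J_m}|>2^{-k-1}$, and so $J_m<2^{k+1}V$, for $m=k-1$ or $m=k$. With $i=\max(m-1,0)$ this gives
$$
1+|Y_i|\le2^{k+1}V/N_{k-2}.
$$
Since $k-2\le i\le k-1$,
$$
|c_k|\le|s_{k-1}-s_i|+|Y_i|+|t_{J_i}|+|t_{J_k}|\le1+|Y_i|+2V/N_{k-2}.
$$
Thus $1+|c_k|\le2^{k+3}V/N_{k-2}$ on $F_k$. By (5.3),
$$
C_k(1+|c_k|)^q+k+\ln(8\kappa)\le V^q/2\qquad\text{on }F_k .
$$
Now (2.1) shows that $1/L(I_k)\le e^{-k}\exp(V^q/2)/(8\kappa)$ on $F_k$. For every Borel set $A$ it follows that
$$
P(F_k,\ Y_k\in A)=E\Big[1_{F_k}\frac{L(A\cap I_k)}{L(I_k)}\Big]\le\frac{e^{-k}}8L(A).\tag{5.5}
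$$
By the Borel–Cantelli lemma $Y_k$ is eventually constant. Also $t_{J_k}\to0$, so this constant value is $s$, and
$$
P(s\ne Y_k)\le e^{-k}.\tag{5.6}
$$
Let $\Pi_Q(y,\cdot)$ be the law of $s(y,x)$. Separate the event that no redraw occurs, and sum (5.5) over the time of the last redraw. This gives
$$
\Pi_Q(y,\cdot)=(1-p_Q(y))\Delta_y+R_Q(y,\cdot),\qquad 0\le p_Q(y)\le\tfrac18,\quad 0\le R_Q(y,\cdot)\le\tfrac18L.\tag{5.7}
$$

*The first target.* If a signed measure $\mu$ satisfies $|\mu|\le cL$, then (5.7) gives
$$
|\mu(I-\Pi_Q)|=|p_Q\mu-\mu R_Q|\le cL/4 .
$$
Hence the series
$$
\lambda_Q=\sum_{i\ge0}L(I-\Pi_Q)^i\tag{5.8}
$$
converges in total variation, uniformly in $Q$, and $\frac23L\le\lambda_Q\le\frac43L$. The terms with $i\ge1$ have total mass zero, so $\lambda_Q$ is a probability law. Moreover $\lambda_Q(I-\Pi_Q)=\lambda_Q-L$, that is,
$$
\lambda_Q\Pi_Q=L.\tag{5.9}
$$

*Continuity.* Let $x^n$ have law $Q_n\Rightarrow Q\in\mathscr Q$. For each $m$ the law of $(t_1,\dots,t_m)$ converges in total variation, because convolution with a fixed density turns weak convergence into total variation convergence. Fix $y$ and $k$. Under $Q$, the steps up to $k$ read only $t_1,\dots,t_m$ with probability tending to one as $m\to\infty$. Therefore the law of $(Y_k,s_k)$ converges in total variation.

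By (5.4), which holds for all inputs, $s(y,x^n)\Rightarrow\Pi_Q(y,\cdot)$. Integrating against $\lambda_Q$ and using (5.9) proves (iii).

If also $Q_n\in\mathscr Q$, then (5.6) shows that $\Pi_{Q_n}(y,\cdot)\to\Pi_Q(y,\cdot)$ in total variation for each $y$. By dominated convergence and induction, each term of (5.8) is continuous in $Q$. This proves (ii). □

PROOF OF THEOREM 5.1. We first estimate the law of $e_n$.

In case (a) use subsampling [Politis and Romano (1994)]. Let $b=\lfloor\sqrt n\rfloor$. Compute the estimators of Lemma 5.1 on $b$ disjoint blocks of size $b$, with independent randomizations, and call them $T^{(i)}_{b,j}$. Let $\tilde Q_n$ be the empirical law of the sequences
$$
\big(b^\gamma(T^{(i)}_{b,j}-T_{n,1})\big)_{j\ge1},\qquad i=1,\dots,b.
$$
These are independent copies of $e_b$, all shifted by a scalar which is $O_P((b/n)^\gamma)$. Apply Chebyshev's inequality to a countable convergence determining family of bounded Lipschitz functions. It shows that $\tilde Q_n$ converges in probability to the limit law of $e_n$.

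In case (b), let $\tilde Q_n$ be the law of $e_n$ under one fixed parameter $\theta_0$.

In either case let $\hat Q_n$ be the nearest point to $\tilde Q_n$ among the first $n$ members of a dense sequence in $\mathscr Q$. Draw $Y$ from $\lambda_{\hat Q_n}$, and define
$$
\delta_n=n^{-\gamma}s\big(Y,(n^\gamma T_{n,j})_j\big).\tag{5.10}
$$
By Lemma 5.2(i) its error is $s(Y,e_n)$.

Fix $\theta$. By Lemma 5.1, every subsequence has a further subsequence along which $e_n\Rightarrow Q$ and $\hat Q_n\to Q$ in probability, for some $Q\in\mathscr Q$. Replacing $Y$ by an independent draw from $\lambda_Q$ changes the law of $(Y,e_n)$ by at most $E\|\lambda_{\hat Q_n}-\lambda_Q\|_{\rm TV}$. This tends to zero by Lemma 5.2(ii). Lemma 5.2(iii) now gives $s(Y,e_n)\Rightarrow L$ along the further subsequence, and hence along the whole sequence. □

PROOF OF THEOREM 2.1(i). Let $K$ be a bounded kernel on $[-1,1]$ with $\int K=1$ and $\int x^iK(x)\,dx=0$ for $1\le i\le r$. Let $l_n$ be the largest $l$ with $2^l\le n^{\gamma/2}$, and put
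$$
M_{n,l}=\frac1{nh}\sum_{i=1}^nK(X_i/h),\qquad h=h_{n,l}=(2^ln^{-\gamma})^{1/r}.
$$
Then $nh^{2r+1}=2^{ql}$, and $h\to0$ uniformly in $l\le l_n$. By Taylor's theorem the bias is $o(h^r)$, uniformly in $l$. For fixed $f$ and $u$, all large $n$ and all $l\le l_n$, Bernstein's inequality gives
$$
P_f(|\xi_{n,l}|>u2^l)\le P_f\big(|M_{n,l}-E_fM_{n,l}|>uh^r/2\big)\le2\exp\Big\{-\frac{u^22^{ql}}{9f(0)\int K^2}\Big\}.
$$
Thus (5.1) holds with $D=(9f(0)\int K^2)^{-1}$. To obtain $\hat D_n$, replace $f(0)$ by $M_{n,0}\vee n^{-1}$.

For fixed $l$, $\xi_{n,l}$ has mean tending to zero, and after centering it is a sum of independent terms bounded by $O(n^{-\gamma})$. With $K_l(x)=2^{-l/r}K(2^{-l/r}x)$,
$$
\operatorname{Cov}(\xi_{n,l},\xi_{n,l'})\to f(0)\int K_lK_{l'}.
$$
The Lindeberg theorem verifies condition (a) of Theorem 5.1. □

**6. Prescribed limit laws: arbitrary i.i.d. models.** The construction needs very little of the structure of density estimation.

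THEOREM 6.1. *Let the observations be i.i.d. from $P_\theta$, $\theta\in\Theta$, and let $\psi$ be any real functional. Suppose that $0<\gamma<1/2$ and that some estimators $S_n$ satisfy*
$$
n^\gamma(S_n-\psi(\theta))\Rightarrow G_\theta\qquad\forall\,\theta,
$$
*where the $G_\theta$ are arbitrary probability laws. Then $\mathscr L_q\subset\mathscr A$ for every $q<1/\gamma$.*

PROOF. We may assume $q>2$. Let $H=G_\theta*N(0,1)$. Let $c$ be its median, and let $p>0$ be the minimum of its density on $[c-1,c+1]$. Both are weakly continuous functions of $G_\theta$. Subsampling, as in the proof of Theorem 5.1, estimates $G_\theta$ consistently. It therefore gives consistent estimators $\hat c_n$ and $\hat p_n>0$.

Choose odd integers $m_l\in[2^{ql},3\cdot2^{ql}]$. Since $q<1/\gamma$, there is an $\alpha\in(0,1]$ with $\alpha\sum_{l\ge0}m_l2^{-l/\gamma}\le1$. Let
$$
b=b_{n,l}=\lfloor\alpha n2^{-l/\gamma}\rfloor,
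$$
and let $l_n$ be the largest $l$ with $b_{n,l}\ge\sqrt n$. To each $l\le l_n$ assign $m_l$ blocks of size $b_{n,l}$, all blocks at all levels being disjoint. Let $S_b^{(l,i)}$ be the estimator computed on block $i$ of level $l$. With independent standard normal variables $Z_{l,i}$, define
$$
M_{n,l}=\operatorname*{median}_{i\le m_l}\big\{S_b^{(l,i)}+b^{-\gamma}(Z_{l,i}-\hat c_n)\big\}.
$$
Then $\xi_{n,l}=(n/b)^\gamma(\mu_{n,l}-\hat c_n)$, where $\mu_{n,l}$ is the median of $m_l$ i.i.d. variables. Their distribution function tends to that of $H$, uniformly in the argument and in $l\le l_n$. Also $(n/b)^\gamma\le A2^l$, where $A=(2/\alpha)^\gamma\ge1$.

Fix $0<u\le1$ and put $v=u/(2A)$. For large $n$ each of these variables exceeds $c+v$ with probability at most $(1-pv)/2$. The same bound holds for falling below $c-v$. By Hoeffding's inequality,
$$
P_\theta(|\mu_{n,l}-c|>v)\le2\exp(-m_lp^2v^2/2),\qquad l\le l_n.
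$$
Since $P_\theta(|\hat c_n-c|>v)\to0$, (5.1) holds with $D=p^2/(8A^2)$. Take $\hat D_n=\hat p_n^2/(8A^2)$.

Finally, the $\mu_{n,l}$ are independent across levels, each converges in law, and $(n/b)^\gamma\to\alpha^{-\gamma}2^l$. Hence $\xi_n$ converges in law, and Theorem 5.1(a) applies. □

In particular, (2.2) and the discrete limit of Section 2 have analogues in every such model. Examples include a decreasing density at a point where its derivative is negative [Prakasa Rao (1969)] and the cube root problems of Kim and Pollard (1990). Theorem 2.1 shows that the conclusion can fail for every $q>1/\gamma$. We do not know whether the endpoint $q=1/\gamma$ always holds under the hypothesis of Theorem 6.1 alone.

**7. The canonical model: a classification for separable norms.** As in Section 3 of Brown, Low and Zhao (1997), observe independent $Z_i\sim N(\theta_i,1/n)$, $i\ge1$. Let $\Theta$ be a Banach space with norm $\|\cdot\|_*$, continuously included in $\ell_2$. Write $\Theta(B)$ for its closed ball of radius $B$, and $\|\cdot\|$ for the $\ell_2$ norm. Let $\psi$ be a continuous linear functional on $\Theta$. Using the modulus of continuity of Donoho and Liu (1991), define
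$$
\omega(\varepsilon)=\sup\{\psi(\theta):\|\theta\|_*\le1,\ \|\theta\|\le\varepsilon\},\qquad\bar\omega=\limsup_{\varepsilon\to0}\varepsilon^{-2\gamma}\omega(\varepsilon).
$$

THEOREM 7.1. *Let $\Theta$ be separable and $0<\gamma<1/2$. Then*
$$
\mathscr A=\begin{cases}\text{all laws on }\mathbf R,&\text{if }\bar\omega=0,\\ \mathscr L_{1/\gamma},&\text{if }0<\bar\omega<\infty,\\ \varnothing,&\text{if }\bar\omega=\infty.\end{cases}
$$

For example, take the Sobolev norm $\|\theta\|_*^2=\sum i^{2r}\theta_i^2$, $r>1/2$, and $\psi(\theta)=\sum\theta_i$. Then $\omega(\varepsilon)\asymp\varepsilon^{1-1/(2r)}$. At the minimax rate, $\gamma=(2r-1)/(4r)$, the attainable laws are exactly those in $\mathscr L_{4r/(2r-1)}$.

We need the following lemma, proved in the Appendix. Its first part is the standard duality between the modulus and linear estimators.

LEMMA 7.1. *For each $\varepsilon>0$ there is a $v_\varepsilon\in\ell_2$ such that*
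$$
\varepsilon\|v_\varepsilon\|\le\omega(\varepsilon),\qquad|\psi(\theta)-\langle v_\varepsilon,\theta\rangle|\le\omega(\varepsilon)\|\theta\|_* .
$$
*If $\Theta$ is separable and $\bar\omega<\infty$, there are $0<C<\infty$ and $w_\varepsilon\in\ell_2$, $0<\varepsilon\le1$, such that*
$$
\|w_\varepsilon\|\le C\varepsilon^{2\gamma-1},\qquad|\psi(\theta)-\langle w_\varepsilon,\theta\rangle|\le C\varepsilon^{2\gamma}\|\theta\|_*,
$$
*and $\psi(\theta)-\langle w_\varepsilon,\theta\rangle=o(\varepsilon^{2\gamma})$ as $\varepsilon\to0$, for each fixed $\theta$.*

PROOF OF THEOREM 7.1. Suppose $\bar\omega=0$. With $\varepsilon=n^{-1/2}$, the estimator $\langle v_\varepsilon,Z\rangle$ has bias and standard deviation $o(n^{-\gamma})$. Adding $n^{-\gamma}Y$, with $Y\sim L$, attains $L$.

Next suppose $\bar\omega<\infty$, and let $2<q\le1/\gamma$. Put $\beta=(q-2)/(1-2\gamma)$, so that $\beta\gamma\le1$. Let $l_n$ be the largest $l$ with $2^{\beta l}\le\sqrt n$, and define
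$$
M_{n,l}=\langle w_\varepsilon,Z\rangle,\qquad\varepsilon^2=2^{\beta l}/n.
$$
The errors are jointly normal, with covariances free of $\theta$, and
$$
|E_\theta\xi_{n,l}|\le C\|\theta\|_*2^{\beta\gamma l},\qquad\operatorname{Var}\xi_{n,l}\le C^22^{(2-q)l}.\tag{7.1}
$$
For fixed $\theta$, Lemma 7.1 also gives $\max_l2^{-l}|E_\theta\xi_{n,l}|\to0$. Hence (5.1) holds with $D=1/(8C^2)$. Every subsequence has a further subsequence along which all covariances converge. Theorem 5.1(b) applies, and $\mathscr L_q\subset\mathscr A$.

For the converse statements let $0<c<\bar\omega$. There are $\varepsilon_k\to0$ and $g_k\in\Theta(1)$ with $\|g_k\|\le\varepsilon_k$ and $\psi(g_k)=c\varepsilon_k^{2\gamma}$. Given $\theta$, $\rho>0$ and $t\ne0$, put
$$
n_k=\big\lceil(|t|/(\rho c))^{1/\gamma}\varepsilon_k^{-2}\big\rceil,\qquad\theta_{n_k}=\theta+\rho\,\mathrm{sgn}(t)\,g_k,
$$
passing to a subsequence so that the $n_k$ are distinct. Then $\|\theta_{n_k}-\theta\|_*\le\rho$ and $n_k^\gamma(\psi(\theta_{n_k})-\psi(\theta))\to t$. For large $k$ the divergence is
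$$
n_k\rho^2\|g_k\|^2/2\le\rho^{2-1/\gamma}(|t|/c)^{1/\gamma}.\tag{7.2}
$$
Theorem 4.1 and Baire's theorem give $\mathscr A\subset\mathscr L_{1/\gamma}$.

If $\bar\omega=\infty$, choose $c$, depending on $t$ and $\rho$, so that the right side of (7.2) is at most 1. Theorem 4.1 then applies with $q=0$, and $\mathscr A$ is empty. □

These estimators need not sacrifice the minimax rate. Consider the requirement
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta(B)}P_\theta\big(n^\gamma|\delta_n-\psi(\theta)|>A\big)=0\qquad\forall\,B<\infty.\tag{7.3}
$$

THEOREM 7.2. *Let $\Theta$ be separable and $0<\bar\omega<\infty$. Every $L\in\mathscr L_q$ with $q<1/\gamma$ is attained by an estimator sequence satisfying* (7.3). *The law with density proportional to $\exp(-|t|^{1/\gamma})$ is attainable, but not by any sequence satisfying* (7.3).

PROOF. For the first claim we may assume $q>2$. Use the ladder just constructed, for which now $\beta\gamma<1$. By (7.1) and Chebyshev's inequality, for each $u>0$,
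$$
\sup_n\sup_{\theta\in\Theta(B)}P_\theta(|\xi_{n,l}|>u2^l\text{ for some }l\ge k)\to0\qquad\text{as }k\to\infty.
$$
Since $\hat D_n$ is constant, (A.1) below shows that each $T_{n,j}$ satisfies (7.3). The error of (5.10) is at most $|Y|+|e_{n,J(Y)}|+2$ in absolute value. The law of $Y$ is at most $\frac43L$, and $J$ is bounded on bounded sets. This gives (7.3).

For the second claim, suppose that $\delta_n$ attains $L$ and satisfies (7.3). Given $B$, choose $A$ so that the supremum in (7.3) is eventually below $1/2$. Apply (4.2) and (7.2) with $\theta=0$ and $\rho=B$. As in the proof of Theorem 4.1,
$$
L([t-A-1,t+A+1])\ge\tfrac14\exp\{-2B^{2-1/\gamma}(|t|/c)^{1/\gamma}\}.
$$
Since $1/\gamma>2$, we may choose $B$ so that the coefficient of $|t|^{1/\gamma}$ is below $1/2$. The stated law then violates this bound as $t\to\infty$. □

**8. An example in which no limit law is possible.** Take the hyperrectangle norm $\|\theta\|_*=\sup_jj^r|\theta_j|$ from Section 7 of Brown, Low and Zhao (1997). Let $r>1$, $\psi(\theta)=\sum\theta_j$ and $\gamma=(r-1)/(2r-1)$. Here $\omega(\varepsilon)\asymp\varepsilon^{2\gamma}$, so $0<\bar\omega<\infty$, but $\Theta$ is not separable. Give $\Theta(B)$ the product topology. It is compact and metrizable, and on $\Theta(B)$ this topology agrees with that of $\ell_1$.

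The next result replaces the local uniformity in Pfanzagl (2000) by convergence at fixed parameters. Its last step follows Bickel's proof of the convolution theorem [see Roussas (1972)].

THEOREM 8.1. *For any $B>0$ and any $\{\delta_n\}$, the set of $\theta\in\Theta(B)$ at which the error has a limit law is of first category in $\Theta(B)$. In particular, $\mathscr A$ is empty.*

PROOF. Let $\chi_n(\theta,u)$ be the characteristic function of the error. It is continuous in $\theta$. For rational $u$ and positive integers $m,k$, the set
$$
\{\theta\in\Theta(B):|\chi_n(\theta,u)-\chi_m(\theta,u)|\le1/k\ \ \forall\,n\ge m\}
$$
is closed. Suppose that $\theta^0$ is on none of the boundaries of these sets, and that the error has a limit law at $\theta^0$, with characteristic function $\chi$. For each $u$ and $k$, the point $\theta^0$ is interior to one of the sets. Consequently,
$$
\chi_n(\theta^n,u)\to\chi(u)\qquad\text{whenever }\theta^n\to\theta^0\text{ and }u\text{ is rational}.\tag{8.1}
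$$

Fix a positive integer $K$, and let $m_n=\lceil n^{1/(2r-1)}\rceil$. Define $\theta^{n,t}$ to agree with $\theta^0$ in its first $m_n$ coordinates, to equal $tn^{-\gamma}/(Km_n)$ in the next $Km_n$, and to vanish thereafter. Since $n^{-\gamma}\sim m_n^{1-r}$, there is a $t_0>0$ such that $\theta^{n,t}\in\Theta(B)$ for $|t|\le t_0$ and large $n$. Also $\theta^{n,t}\to\theta^0$.

The likelihood ratio of $\theta^{n,t}$ to $\theta^{n,0}$ is $\exp(t\sigma_nN_n-t^2\sigma_n^2/2)$. Here $N_n$ is standard normal under $\theta^{n,0}$, and $\sigma_n^2=n^{1-2\gamma}/(Km_n)\to1/K$. If $W_n$ denotes the error at $\theta^{n,0}$, then
$$
\chi_n(\theta^{n,t},u)=e^{-\mathrm iut}E_{\theta^{n,0}}\exp\big(\mathrm iuW_n+t\sigma_nN_n-t^2\sigma_n^2/2\big).
$$
The right side is an entire function of $t$, whose modulus at $t=a+\mathrm ib$ is at most $\exp(ub+b^2\sigma_n^2/2)$. By (8.1) it converges to $\chi(u)$ on $[-t_0,t_0]$. By Vitali's theorem it converges to $\chi(u)$ for all complex $t$. Taking $b=-uK$ gives $|\chi(u)|\le\exp(-u^2K/2)$.

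Since $K$ is arbitrary, $\chi(u)=0$ for every rational $u\ne0$. No characteristic function has this property. □

## APPENDIX

**Proofs of two lemmas.**

PROOF OF LEMMA 5.1. For $u>0$ and $x=(x_0,x_1,\dots)$ define $\phi_l=\phi_l(u,x)$ recursively. Put $\phi_0=x_0$, and let $\phi_l$ be the point of $[x_l-u2^l,x_l+u2^l]$ nearest to $\phi_{l-1}$. Each $\phi_l$ is continuous in $(u,x_0,\dots,x_l)$ and is equivariant under a common shift of the coordinates.

If $|x_l|\le u2^{l-1}$ for all $l\ge k$, then
$$
|\phi_l|\le u2^{k+1}\quad(l\ge k),\qquad\phi_l=\phi_{k+1}\quad(l\ge k+1).\tag{A.1}
$$
Indeed, $|\phi_k|\le|x_k|+u2^k\le u2^{k+1}$. The later intervals contain zero, so projection onto them cannot increase $|\phi_l|$. For $l\ge k+2$ they contain $[-u2^{k+1},u2^{k+1}]$, so there is no further movement.

Define the continuous functions
$$
u_j(D)=\min\Big\{\frac1{2j},\Big(\frac D{4(j+2)(4j)^q}\Big)^{1/(q-2)}\Big\},
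$$
and set $T_{n,j}=n^{-\gamma}\phi_{l_n}(u_j(\hat D_n),(n^\gamma M_{n,l})_l)$. Then $e_{n,j}=\phi_{l_n}(u_j(\hat D_n),\xi_n)$.

Suppose that $\xi_n\Rightarrow\xi$ along a subsequence, and write $u_j=u_j(D)$. The event in (5.1) is open in $\mathbf R^\infty$, so $\xi$ satisfies the same bound. By (A.1), $\phi_l(u_j,\xi)$ is almost surely eventually constant. Call its value $e_j$.

For fixed $k$, continuity gives
$$
\big(\phi_{k+1}(u_j(\hat D_n),\xi_n)\big)_j\Rightarrow\big(\phi_{k+1}(u_j,\xi)\big)_j .
$$
With probability tending to one, $u_j(\hat D_n)\ge u_j/2$. Hence (A.1) and (5.1), with $u=u_j/4$, give
$$
\lim_{k\to\infty}\limsup_{n\to\infty}P_\theta\big(e_{n,j}\ne\phi_{k+1}(u_j(\hat D_n),\xi_n)\big)=0
$$
for each $j$. Therefore $e_n\Rightarrow e=(e_j)_j$.

It remains to check (5.2). Given $w\ge1$ and $j$, let $k\ge0$ be the largest integer with $u_j2^{k+1}\le w/j$. Then $2^k>w/(4ju_j)$, so that
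$$
D(u_j/2)^22^{qk}\ge\frac{Du_j^{2-q}}{4(4j)^q}\,w^q\ge(j+2)w^q.
$$
By (A.1) and the bound for $\xi$,
$$
P(j|e_j|>w)\le2\sum_{i\ge0}\exp\{-(j+2)w^q2^{qi}\}\le4e^{-(j+1)}\exp(-w^q).
$$
Since $4\sum_{j\ge1}e^{-(j+1)}<1$, the law of $e$ is in $\mathscr Q$. □

PROOF OF LEMMA 7.1. By homogeneity,
$$
|\psi(\theta)|\le\omega(\varepsilon)\max(\|\theta\|_*,\|\theta\|/\varepsilon).
$$
Regard $\psi$ as a functional on the diagonal of $\Theta\times\ell_2$, with the corresponding maximum norm. Extend it by the Hahn–Banach theorem. The restriction of the extension to the second factor is the required $v_\varepsilon$.

Now let $\Theta$ be separable and $\bar\omega<\infty$. Choose $C_0$ with $\omega(\varepsilon)\le C_0\varepsilon^{2\gamma}$ on $(0,1]$. Regard elements of $\ell_2$ as functionals on $\Theta$, and put $b_\varepsilon=\varepsilon^{-2\gamma}(\psi-v_\varepsilon)$. This has dual norm at most $C_0$. It is also a dual norm limit of elements of $\ell_2$, because $v_{\varepsilon'}\to\psi$ in dual norm as $\varepsilon'\to0$.

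The dual ball of radius $C_0+1$ is compact and metrizable in the weak\* topology. Let $d$ be a metric for it. Let $S$ be the set of elements of $\ell_2$ in this ball, and let $S_a=\{z\in S:\|z\|\le a\}$. Every $b_\varepsilon$ lies in the closure $\bar S$. By Dini's theorem, $d(b,S_a)\to0$ as $a\to\infty$, uniformly for $b\in\bar S$.

We can therefore choose $z_\varepsilon\in S_{1/\varepsilon}$ with $d(b_\varepsilon,z_\varepsilon)\to0$. Evaluation at a fixed $\theta$ is uniformly continuous on the compact ball, so $b_\varepsilon(\theta)-\langle z_\varepsilon,\theta\rangle\to0$. Put $w_\varepsilon=v_\varepsilon+\varepsilon^{2\gamma}z_\varepsilon$. Then $\psi-w_\varepsilon=\varepsilon^{2\gamma}(b_\varepsilon-z_\varepsilon)$, and all the claims hold with $C=2C_0+1$. □

## REFERENCES

BANERJEE, M., DUROT, C. and SEN, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47** 720–757.

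BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

CAI, T. T. and LOW, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence III. *Ann. Statist.* **19** 668–701.

DUCHI, J. C. and RUAN, F. (2018). A constrained risk inequality for general losses. arXiv:1804.08116.

GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

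KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

KOROSTELEV, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

PFANZAGL, J. (1999). On rates and limit distributions. *Ann. Inst. Statist. Math.* **51** 755–778.

PFANZAGL, J. (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* **84** 27–53.

POLITIS, D. N. and ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

PRAKASA RAO, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

ROUSSAS, G. G. (1972). *Contiguity of Probability Measures.* Cambridge Univ. Press.

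VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
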